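# Asynchronous multisplitting block two-stage relaxation with arbitrary nonnegative weights: a convergence criterion that is sharp for Euclidean block norms

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

We study the parallel solution of

$$Ax=G(x), \tag{1}$$

where $A=(A_{\ell j})\in\mathbb R^{n\times n}$ has $N\times N$ blocks, its diagonal blocks are nonsingular, and $G:\mathbb R^n\to\mathbb R^n$ satisfies a blockwise Lipschitz condition.

Sequential, synchronous and asynchronous two-stage methods for (1) were analysed for point H-matrices by Bai [1, 2] and by Bai and Huang [4]. Block versions are due to Bai, Migallón, Penadés and Szyld [5]; see also [3]. Evans and Bai [12] gave each block its own relaxation parameters $(\gamma_\ell,\omega_\ell)$ and called the resulting scheme the GAMBT-AOR method. Their main theorem concerns block H-matrices, compatible splittings and block P-bounded mappings. It gives global convergence if

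$$\sum_i[E_i]\le I,\qquad 0\le\gamma_\ell\le\omega_\ell,\qquad 0<\omega_\ell<\frac{2}{1+\mu}. \tag{2}$$

Here $[E_i]$ is the matrix of block norms of the $i$-th weighting matrix, and $\mu<1$ is the spectral radius of a block Jacobi majorant.

Later work includes asynchronous GAOR and SSOR methods for (1) [10], and convergence domains for parallel relaxation methods with block H-matrices or block diagonally dominant matrices [8, 17]. The restriction $\gamma\le\omega$ has been removed for a synchronous two-stage method for complementarity problems [9]. These results are sufficient conditions on the relaxation parameters.

Our main concern is the first condition in (2). It forces a processor to give the same weight to all unknowns of a block. It therefore fails whenever a subdomain boundary cuts a block, or a partition of unity varies across one. To our knowledge, the condition that should replace it has not been determined.

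We keep the hypotheses of [12] on $A$, $G$ and the splittings, and prove the following.

* For arbitrary nonnegative weights, real $\gamma_\ell$ and $0<\omega_\ell<2$, all of (2) can be replaced by one inequality $\rho(\mathcal H)<1$ for an $N\times N$ matrix $\mathcal H$ (Theorem 1). The weights enter through one number $\chi_\ell\ge1$ per block. One of the three forms of the method needs a modified matrix when the parameters differ between blocks. The result contains Theorems 1 and 2 of [12].
* For Euclidean block norms the criterion is sharp (Theorem 2). If $\rho(\mathcal H)>1$, the method diverges, with bounded delays, on a linear system having the same block norms, weight values and parameters. The block sizes of this system may be large, and in general each block must be replicated. Replication is unnecessary if $0\le\gamma_\ell\le\omega_\ell$ and the Lipschitz matrix of $G$ has zero diagonal. The case $\rho(\mathcal H)=1$ is left open.
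* For Euclidean block norms, $\chi_\ell^2$ is at most three times a covering number of the weights, whatever the block size. If $|1-\omega_\ell|\ge\frac12$, this bound is exact up to a factor depending only on the number of processors (Theorem 3).
* For Euclidean block norms and a common parameter pair, we obtain the critical value of $\mu$ (Theorem 4). It shows that, when weights vary inside blocks, under-relaxation can destroy convergence.

Several ideas are borrowed. Nested sets are the standard tool for asynchronous convergence [6, 11, 13]. Producing divergence by rereading stored iterates goes back to Chazan and Miranker [7]. Convex bodies invariant under Minkowski sums of linear images occur in Protasov [14]. The proof of Theorem 3 uses Thompson's metric [16] and standard devices for bounding an information radius [15].

Section 2 describes the methods and Section 3 defines $\chi_\ell$. Convergence is proved in Section 4 and divergence in Section 5. Section 6 estimates $\chi_\ell$ and treats special methods.

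## 2. Description of the methods

Let $\mathbb N=\{1,\dots,N\}$ and let $D$ be the block diagonal part of $A$. Processor $i\in\{1,\dots,\alpha\}$ has splittings

$$A=B_i-C_i,\qquad B_i=D-L_i-U_i,$$

where $L_i$ is strictly block lower triangular and $U_i$ has zero diagonal blocks. A tilde denotes left multiplication by $D^{-1}$. The weighting matrices $E_i=\mathrm{Diag}(E^{(i)}_{11},\dots,E^{(i)}_{NN})$ are entrywise nonnegative with sum $I$, and hence diagonal.

At step $p$, processor $i$ reads the vector $\hat x$ with blocks $\hat x_j=x_j^{\tau_j^{(i)}(p)}$. It returns values $x_\ell^{p+1,i}$ for $\ell$ in a nonempty set $J_i(p)\subset\mathbb N$. As in [12], a *schedule* must satisfy, for all $i$ and $\ell$:

(a) $\tau_\ell^{(i)}(p)\le p$;

(b) $\tau_\ell^{(i)}(p)\to\infty$ as $p\to\infty$;

(c) $\ell\in J_i(p)$ for infinitely many $p$.

The indices $\tau_\ell^{(i)}(p)$ need not be monotone in $p$. With $\mathbb N_\ell(p)=\{i:\ell\in J_i(p)\}$, the next iterate is

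$$x_\ell^{p+1}=\sum_{i\in\mathbb N_\ell(p)}E^{(i)}_{\ell\ell}x_\ell^{p+1,i}+\sum_{i\notin\mathbb N_\ell(p)}E^{(i)}_{\ell\ell}x_\ell^p. \tag{3}$$

To compute its values, the processor sets $y^0=\hat x$ and $f=\tilde C_i\hat x+\tilde G(\hat x)$. It performs $s_i(p)\ge1$ inner steps

$$y_\ell^{k+1}=(1-\omega_\ell)a_\ell+\omega_\ell\big((\tilde L_i+\tilde U_i)a+f\big)_\ell+\gamma_\ell\big(\tilde L_i(b-a)\big)_\ell \tag{4}$$

and returns $x_\ell^{p+1,i}=y_\ell^{s_i(p)}$. We distinguish three forms of the GAMBT-AOR method.

* **Sweep form.** Use (4) with $(a,b)=(y^k,y^{k+1})$ for $\ell\in J_i(p)$, and put $y_\ell^{k+1}=\hat x_\ell$ for the other $\ell$. This is the usual two-stage AOR iteration.
* **Lagged form.** Do the same with $(a,b)=(\hat x,y^k)$. This is formula (3) of [12].
* **Frozen form.** For each $m\in J_i(p)$ separately, run the sweep form on all blocks with every parameter pair replaced by $(\gamma_m,\omega_m)$, and return block $m$. This is formulas (4)–(5) of [12].

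The last two forms are identified in [12], but they differ in general. For instance, the lagged form does not depend on $s_i(p)$ when $L_i=0$. We therefore treat all three.

We always assume $0<\omega_\ell<2$. Outside this interval convergence already fails for $A=I$, $G=0$.

## 3. Preliminaries

Fix a norm on each block space $\mathbb R^{n_\ell}$, and use operator norms for matrix blocks. Write $[x]=(\|x_\ell\|)$ and $[M]=(\|M_{\ell j}\|)$. Our standing hypothesis is the following.

**(H)** There are nonnegative $N\times N$ matrices $R$ and $P$, where $R$ has zero diagonal, such that for all $i,x,y$,

$$[\tilde L_i]+[\tilde U_i]+[\tilde C_i]\le R,\qquad[\tilde G(x)-\tilde G(y)]\le P[x-y],\qquad\mu:=\rho(R+P)<1.$$

The assumptions of [12, Theorem 1] imply (H), with the same $\mu$ as in (2). In the notation of that paper, take $R=I-[D^{-1}]\langle A\rangle$ for Type I and $R=I-\langle\langle A\rangle\rangle$ for Type II. Take $P$ to be $[D^{-1}]$ times the Lipschitz matrix of $G$. Compatibility of the splittings gives the first inequality. It is also assumed there that $I-R$ is an M-matrix and $\rho((I-R)^{-1}P)<1$. Hence $(I-R-P)^{-1}\ge0$, and so $\mu<1$.

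Under (H), the map $x\mapsto(I-D^{-1}A)x+\tilde G(x)$ is a contraction in a weighted block maximum norm. Thus (1) has a unique solution $x^*$.

Now consider a single block $\mathbb R^d$, with closed unit ball $\mathbb B$ and dual norm $\|\cdot\|_*$. Let $W_1,\dots,W_\alpha$ be nonnegative diagonal matrices with sum $I$, and put $W_S=\sum_{i\in S}W_i$.

The *pattern* of a coordinate is the probability vector $e=(e_1,\dots,e_\alpha)$ of its weights. Let $\Lambda$ be the set of patterns that occur, and let $\Pi_e$ be the projection onto the coordinates with pattern $e$. Since $\|W_i\|$ is at least the largest entry of $W_i$, the condition $\sum_i\|W_i\|\le1$ holds exactly when $|\Lambda|=1$.

Fix $0<\eta\le1$. For a seminorm $\beta$ on $\mathbb R^d$, define seminorms $\Phi_0\beta=0$ and

$$\Phi_{k+1}\beta(u)=\max_{S\subset\{1,\dots,\alpha\}}\Big\{\Phi_k\beta\big((I-W_S)u\big)+\sum_{i\in S}\big((1-\eta)\,\Phi_k\beta(W_iu)+\eta\,\beta(W_iu)\big)\Big\}. \tag{5}$$

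Each $\Phi_k$ is monotone and positively homogeneous in $\beta$. The choice $S=\emptyset$ shows that $\Phi_k\beta$ is nondecreasing in $k$. Put

$$h_k=\Phi_k\|\cdot\|_*,\qquad h=\lim_{k\to\infty}h_k,\qquad\chi=\sup_{\|u\|_*=1}h(u).$$

We call $\chi$ the *mixing constant* of the weights at $\eta$.

**Lemma 1.** *The function $h$ is a seminorm, and*

$$\|u\|_*\le h(u)\le\sum_{e\in\Lambda}\|\Pi_eu\|_*. \tag{6}$$

*The symmetric convex body $K$ with support function $h$ satisfies $\mathbb B\subset K\subset\chi\mathbb B$ and, for every $S$,*

$$(I-W_S)K+\sum_{i\in S}W_i\big((1-\eta)K+\eta\mathbb B\big)\subset K. \tag{7}$$

*Moreover, $\chi=1$ if $|\Lambda|=1$ or if the norm is a weighted maximum norm, and $\chi\le|\Lambda|^{1/r}$ for the $r$-norm.*

**Proof.** Let $g(u)$ be the right side of (6). Then $\|\cdot\|_*\le g$ and

$$g((I-W_S)u)+\sum_{i\in S}g(W_iu)=g(u).$$

By induction $h_k\le g$, so $h$ is a finite seminorm. Passing to the limit in (5) gives

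$$h(u)\ge h\big((I-W_S)u\big)+\sum_{i\in S}\big((1-\eta)h(W_iu)+\eta\|W_iu\|_*\big). \tag{8}$$

This is (7) written with support functions. For $S=\{1,\dots,\alpha\}$, the triangle inequality yields $h\ge(1-\eta)h+\eta\|\cdot\|_*$, which is the left half of (6). The remaining assertions follow from (6), the definition of $\chi$ and Hölder's inequality. ∎

For the Euclidean norm, let $h_k^\Lambda$ and $h^\Lambda$ be the functions on $\mathbb R^\Lambda$ obtained when each pattern occurs once. Induction in (5) gives

$$h_k(u)=h_k^\Lambda\big((\|\Pi_eu\|)_{e\in\Lambda}\big). \tag{9}$$

So the Euclidean mixing constant depends only on $\Lambda$ and $\eta$. We denote it by $\chi(\Lambda,\eta)$.

Write $\overline\beta$ for the mean of a seminorm $\beta$ over the Euclidean unit sphere.

**Lemma 2.** *Fix $\Lambda$, $\eta$ and $0<\varepsilon<1$. For all sufficiently large $k$ and $d$, there are weights on $\mathbb R^d$ with pattern set $\Lambda$ and the following property. For every seminorm $\beta$ there is an orthogonal matrix $O$ such that $\beta'(u)=\beta(O^\top u)$ satisfies*

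$$\overline{\Phi_k\beta'}\ge(1-\varepsilon)\,\chi(\Lambda,\eta)\,\overline{\beta'}. \tag{10}$$

**Proof.** Choose a unit vector $u^*\ge0$ in $\mathbb R^\Lambda$ and $k_0$ with $h_{k_0}^\Lambda(u^*)>(1-\varepsilon)\chi$. Give the pattern $e$ a multiplicity $d_e\ge1$, where $d_e/d\to(u_e^*)^2$ as $d\to\infty$.

If $u$ is uniform on the sphere, then $\|\Pi_eu\|\to u_e^*$ in probability, by the law of large numbers for a normalized Gaussian vector. Hence (9) gives $\overline{h_k}\ge\overline{h_{k_0}}\ge(1-\varepsilon)\chi$ for $k\ge k_0$ and large $d$.

The Haar average of $\beta(O^\top u)$ is $\overline\beta\|u\|$. An average of maxima is at least the maximum of the averages, so induction in (5) gives

$$\int\Phi_k(\beta\circ O^\top)(u)\,dO\ge\overline\beta\,h_k(u).$$

Average over $u$, and take an $O$ whose value is at least the Haar mean. Since $\overline{\beta'}=\overline\beta$, this proves (10). ∎

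## 4. The global convergence theory

For each block put

$$\eta_\ell=1-|1-\omega_\ell|,\qquad\sigma_\ell=\omega_\ell/\eta_\ell\ge1,\qquad\kappa_\ell=\sigma_\ell\chi_\ell,$$

where $\chi_\ell$ is the mixing constant of $E^{(1)}_{\ell\ell},\dots,E^{(\alpha)}_{\ell\ell}$ at $\eta_\ell$. Denote the pattern set of these weights by $\Lambda_\ell$. Let

$$\theta_{\ell j}=\frac{\gamma_\ell\omega_j}{\omega_\ell},\qquad\phi(\theta,\kappa)=\max\{\kappa,\ |\theta|+|1-\theta|\kappa\},$$

and define

$$\mathcal H_{\ell j}=\begin{cases}R_{\ell j}\,\phi(\theta_{\ell j},\kappa_j)+P_{\ell j}\kappa_j,&j<\ell,\\ (R_{\ell j}+P_{\ell j})\kappa_j,&j\ge\ell.\end{cases} \tag{11}$$

For the frozen form, put $\hat\sigma=\max_m\sigma_m$. Define $\widehat{\mathcal H}$ by (11) with $\kappa_j$ replaced by $\hat\sigma\chi_j$, and with $\phi(\theta_{\ell j},\kappa_j)$ replaced by $\max_m\phi(\gamma_m,\hat\sigma\chi_j)$. If all parameter pairs are equal, then $\widehat{\mathcal H}=\mathcal H$.

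**Theorem 1.** *Assume (H), with arbitrary block norms. Let the $E_i$ be any nonnegative matrices with sum $I$, and let $\gamma_\ell\in\mathbb R$ and $0<\omega_\ell<2$. If $\rho(\mathcal H)<1$, the sweep and lagged forms converge to $x^*$ for every initial vector, every schedule and all $s_i(p)\ge1$. If $\rho(\widehat{\mathcal H})<1$, the same holds for the frozen form.*

**Proof.** The errors obey (3) and (4) with $G(x^*+\cdot)-G(x^*)$ in place of $G$. We may therefore assume $x^*=0$ and $[\tilde G(x)]\le P[x]$.

Consider first the sweep and lagged forms. Choose $v>0$ and $0<q<1$ with $\mathcal Hv\le qv$. With the bodies $K_\ell$ of Lemma 1, put

$$X_\ell=v_\ell\sigma_\ell K_\ell,\qquad Y_\ell=v_\ell\sigma_\ell\big((1-\eta_\ell)K_\ell+\eta_\ell\mathbb B_\ell\big)\subset X_\ell.$$

Vectors in $X_\ell$ have norm at most $\kappa_\ell v_\ell$. With $q_1=\max_\ell\{1-\eta_\ell(1-q)/\chi_\ell\}<1$, we have

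$$(1-\omega_\ell)X_\ell+\omega_\ell qv_\ell\mathbb B_\ell\subset q_1Y_\ell. \tag{12}$$

Indeed, the support function of the left side is that of $Y_\ell$ minus $v_\ell\sigma_\ell\eta_\ell(1-q)\|\cdot\|_*$, and that of $Y_\ell$ is at most $v_\ell\sigma_\ell\chi_\ell\|\cdot\|_*$.

*The inner iteration.* We claim that, for $r>0$,

$$\hat x_j\in rX_j\ \text{ for all }j\quad\Longrightarrow\quad x_\ell^{p+1,i}\in q_1rY_\ell\ \text{ for all }\ell\in J_i(p). \tag{13}$$

Write (4) as $y_\ell^{k+1}=(1-\omega_\ell)a_\ell+\omega_\ell z_\ell^{k+1}$, where

$$z_\ell^{k+1}=\sum_{j<\ell}(\tilde L_i)_{\ell j}\Big(a_j+\frac{\gamma_\ell}{\omega_\ell}(b_j-a_j)\Big)+(\tilde U_ia+f)_\ell. \tag{14}$$

We show by lexicographic induction on $(k,\ell)$ that $\|z_\ell^{k+1}\|\le qrv_\ell$ and $y_\ell^{k+1}\in q_1rY_\ell$ for $\ell\in J_i(p)$.

By the assumption and the induction hypothesis, $a_j\in rX_j$ for all $j$. For $j<\ell$, either $b_j=a_j$, or $b_j-a_j=\omega_j(z_j-a_j)$ for a previously computed vector $z_j$ of the form (14). The vector multiplied by $(\tilde L_i)_{\ell j}$ is therefore $a_j$ or $\theta_{\ell j}z_j+(1-\theta_{\ell j})a_j$. Its norm is at most $rv_j\phi(\theta_{\ell j},\kappa_j)$. By (H),

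$$\|z_\ell^{k+1}\|\le r(\mathcal Hv)_\ell\le qrv_\ell.$$

Now (12) gives $y_\ell^{k+1}\in q_1rY_\ell$, which completes the induction.

For the frozen form, use $\widehat{\mathcal H}$ to choose $v$ and $q$, and use $\hat\sigma$ in place of $\sigma_\ell$ in $X_\ell$ and $Y_\ell$. Since $\omega_m\le\hat\sigma\eta_m$ for every $m$, inclusion (12) remains true, and also

$$(1-\omega_m)X_\ell+\omega_mv_\ell\mathbb B_\ell\subset X_\ell\qquad\text{for all }\ell,m.$$

In the run for block $m$, every $\theta_{\ell j}$ equals $\gamma_m$. The same induction gives $\|z_\ell^{k+1}\|\le qrv_\ell$ and $y_\ell^{k+1}\in rX_\ell$ for all $\ell$. Inclusion (12) then gives $y_m^{k+1}\in q_1rY_m$. So (13) holds for this form too.

*The outer iteration.* Fix $\ell$, and write $W_i=E^{(i)}_{\ell\ell}$ and $S(p)=\mathbb N_\ell(p)$. By (7),

$$(I-W_S)X_\ell+\sum_{i\in S}W_iY_\ell\subset X_\ell\qquad\text{for every }S. \tag{15}$$

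Choose $r_0>0$ with $x_j^0\in r_0X_j$ for all $j$. By (3), (13) and (15), all iterates satisfy the same inclusions.

Suppose that $x_j^p\in rX_j$ for all $j$ and all large $p$. By (b), the assumption of (13) holds at all steps from some $p_0$ on. For $p\ge p_0$ write

$$x_\ell^p=\prod_{t=p_0}^{p-1}(I-W_{S(t)})\,x_\ell^{p_0}+w^p.$$

Then $w^{p_0}=0$ and $w^{p+1}=(I-W_{S(p)})w^p+\sum_{i\in S(p)}W_ix_\ell^{p+1,i}$. By (13) and (15), $w^p\in q_1rX_\ell$.

Each coordinate has weight at least $1/\alpha$ for some processor, and by (c) that processor lies in infinitely many $S(t)$. So the product of diagonal matrices tends to zero. Since $X_\ell$ is a convex neighbourhood of $0$, we get $x_\ell^p\in\frac12(1+q_1)rX_\ell$ for all large $p$. This holds for every $\ell$, and repeating the argument gives $x^p\to0$. ∎

To compare with (2), note that $\phi(\theta,\kappa)=\kappa$ whenever $\kappa\ge1$ and $0\le\theta\le2\kappa/(1+\kappa)$. Note also that $2\sigma_j/(1+\sigma_j)=\max\{1,\omega_j\}$. Hence, if $0\le\gamma_\ell\le\omega_\ell$ for all $\ell$,

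$$\mathcal H=(R+P)\,\mathrm{diag}(\sigma_j\chi_j),\qquad\widehat{\mathcal H}=\hat\sigma(R+P)\,\mathrm{diag}(\chi_j). \tag{16}$$

Under (2) we have $\chi_j=1$ and $\hat\sigma\mu<1$, so Theorems 1 and 2 of [12] follow.

There is a gain even when $\chi_j=1$. Let $N=2$, $R_{12}=R_{21}=\mu$, $P=0$, $\omega_1=1$ and $\gamma_\ell=\omega_\ell$. The sweep and lagged forms then converge for $0<\omega_2<2/(1+\mu^2)$.

## 5. The divergence theory

From now on all block norms are Euclidean. By *data* we mean matrices $R,P$ as in (H), together with a finite pattern set $\Lambda_\ell$ and a pair $(\gamma_\ell,\omega_\ell)$ for each block. By (9), the data determine $\mathcal H$. Block sizes are not part of the data.

Call $(\ell,j)$ an *edge* if $R_{\ell j}+P_{\ell j}>0$. Call it *active* if $j<\ell$, $R_{\ell j}>0$ and $\phi(\theta_{\ell j},\kappa_j)>\kappa_j$. A *read path* is a walk along edges, possibly of length zero, in which all edges except possibly the last are active. It has at most $N$ edges.

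The data are *separated* if distinct read paths with the same starting block always have distinct ends. This holds, for example, if $0\le\gamma_\ell\le\omega_\ell$ for all $\ell$ and $P$ has zero diagonal.

A *covering* of the data replaces each block $\ell$ by equally many consecutive copies, all carrying $\Lambda_\ell,\gamma_\ell,\omega_\ell$. It replaces $R_{\ell j}$ and $P_{\ell j}$ by $R_{\ell j}\Sigma_{\ell j}$ and $P_{\ell j}\Sigma_{\ell j}$, where the $\Sigma_{\ell j}$ are permutation matrices.

**Lemma 3.** *Coverings preserve $\mu$ and $\rho(\mathcal H)$. All data have a separated covering.*

**Proof.** Since $R_{\ell\ell}=0$, the matrix (11) of a covering is $(\mathcal H_{\ell j}\Sigma_{\ell j})$. Its powers have the same row sums as those of $\mathcal H$, so the spectral radii agree. The same argument applies to $R+P$.

Consider the words of length at most $N$ whose letters are the pairs $\lambda=(\ell,j)$. For each letter, extend the injective map $w\mapsto\lambda w$, defined on words of length less than $N$, to a permutation $g_\lambda$ of all these words. Index the copies by all permutations $g$ of the words, and join $(\ell,g)$ to $(j,g\,g_{(\ell,j)})$.

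A read path from $(\ell,g)$ with letters $\lambda_1,\dots,\lambda_k$ ends at the copy indexed by $g\,g_{\lambda_1}\cdots g_{\lambda_k}$. This index determines the path, because $g_{\lambda_1}\cdots g_{\lambda_k}$ sends the empty word to $\lambda_1\cdots\lambda_k$. ∎

**Theorem 2.** *Let separated data with $\rho(\mathcal H)>1$ be given. For a suitable common block size and Euclidean block norms, there exist*

* *a matrix $A=I-L-U$ with $[L]+[U]=[I-A]=R$, split by every processor as $L_i=L$, $U_i=U$, $C_i=0$,*
* *a linear mapping $G$ with $[G]=P$,*
* *weighting matrices with pattern sets $\Lambda_\ell$,*

*for which the sweep and lagged forms have unbounded iterates. This occurs for some initial vector, a constant number of inner steps, and a schedule with bounded delays $p-\tau_\ell^{(i)}(p)$ and bounded gaps in (c). If all parameter pairs are equal, the same holds for the frozen form.*

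*For arbitrary data with $\rho(\mathcal H)>1$, these conclusions hold for a covering of the data.*

**Proof.** By Lemma 3 we may assume that the data are separated. Then no edge is a loop, and so $N\ge2$.

*Step 1: the form of the system.* For an active edge, $\theta_{\ell j}\ne1$, and we put

$$\varsigma_{\ell j}=\operatorname{sign}(1-\theta_{\ell j}),\qquad c'_{\ell j}=R_{\ell j}\theta_{\ell j},\qquad c_{\ell j}=R_{\ell j}(1-\theta_{\ell j})+\varsigma_{\ell j}P_{\ell j}.$$

For all other pairs put $\varsigma_{\ell j}=1$, $c'_{\ell j}=0$ and $c_{\ell j}=R_{\ell j}+P_{\ell j}$. Then

$$\mathcal H_{\ell j}=|c'_{\ell j}|+|c_{\ell j}|\kappa_j,$$

and $c_{\ell j}\ne0$ exactly on the edges.

We will choose matrices $Q_{\ell j}$ of norm one. Place the block $R_{\ell j}Q_{\ell j}$ in $L$ if $(\ell,j)$ is active, and in $U$ otherwise. Put $G_{\ell j}=\varsigma_{\ell j}P_{\ell j}Q_{\ell j}$. By (14), one full sweep from $\hat x$ returns

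$$y_\ell=(1-\omega_\ell)\hat x_\ell+\omega_\ell z_\ell,\qquad z_\ell=\sum_jQ_{\ell j}\big(c'_{\ell j}z_j+c_{\ell j}\hat x_j\big). \tag{17}$$

A processor with $J_i(p)=\mathbb N$ computes (17) in the sweep form if $s_i(p)=1$. The same is true in the frozen form with equal pairs. In the lagged form we take $s_i(p)=N$, since block $\ell$ agrees with (17) from the $\ell$-th inner step on.

*Step 2: the matrices $Q_{\ell j}$.* Take $v\ge0$, $v\ne0$, with $\mathcal Hv=\rho(\mathcal H)v$. Choose $\varepsilon>0$ with $\lambda=(1-\varepsilon)\rho(\mathcal H)>1$. Apply Lemma 2 to all pairs $(\Lambda_\ell,\eta_\ell)$ with common $k$ and $d$. Write $\Phi^\ell$ for the resulting operator $\Phi_k$ of block $\ell$.

Lemma 2, applied to $|u_1|$, gives unit vectors $\zeta_\ell\in\mathbb R^d$ such that $\beta_\ell^0(u)=v_\ell|\zeta_\ell^\top u|$ satisfies (10). Define recursively

$$\psi^t_{\ell j}=|c'_{\ell j}|\beta_j^t+|c_{\ell j}|\sigma_j\Phi^j\beta_j^t,\qquad\beta_\ell^{t+1}(u)=\sum_j\psi_{\ell j}^t\big((O_\ell^{t+1})^\top u\big), \tag{18}$$

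where the orthogonal matrix $O_\ell^{t+1}$ is chosen so that $\beta_\ell^{t+1}$ satisfies (10). Then

$$\overline{\psi^t_{\ell j}}\ge(1-\varepsilon)\mathcal H_{\ell j}\overline{\beta_j^t},\qquad\text{and hence}\qquad\overline{\beta_\ell^t}\ge m_0\lambda^tv_\ell,$$

where $m_0>0$ is the spherical mean of $|u_1|$.

Fix $T\ge1$ with $m_0\lambda^{T+1}\ge2$. Let $\xi_{\ell j}$ be a unit vector maximizing $\psi^T_{\ell j}$. Then

$$\sum_j\psi_{\ell j}^T(\xi_{\ell j})\ge2v_\ell. \tag{19}$$

Let every block space be $(\mathbb R^d)^{T+1}$, with components $x_{[0]},\dots,x_{[T]}$. In block $\ell$, use the weights from Lemma 2 on each component. Define

$$(Q_{\ell j}x)_{[t]}=O_\ell^t\,x_{[t-1]}\quad(1\le t\le T),\qquad(Q_{\ell j}x)_{[0]}=\zeta_\ell\,\xi_{\ell j}^\top x_{[T]}. \tag{20}$$

These matrices have norm one.

For a nonempty finite set $Z$ in a block space, define the width seminorms

$$w_t(Z)(u)=\max_{z,z'\in Z}u^\top(z-z')_{[t]},\qquad u\in\mathbb R^d.$$

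They are monotone under inclusion and additive under Minkowski sums.

*Step 3: values that one block can take.* Let $\mathcal E_\ell$ be the set of ends of read paths of positive length from $\ell$. In (17), $z_\ell$ depends only on the $\hat x_j$ with $j\in\mathcal E_\ell$, and $\ell\notin\mathcal E_\ell$ by separation. Call a vector *available for $\ell$* if it equals $z_\ell$ for some choice of past values of these blocks. The value $\hat x_\ell$ can be chosen independently of it.

We use only steps of the following kind. Given $\ell$ and a nonempty set $S$ of processors, take $J_i(p)=\mathbb N$ for $i\in S$ and $J_i(p)=\mathbb N\setminus\{\ell\}$ for $i\notin S$. All reads that we do not specify are current. Such a step also changes other blocks, but those changes do not enter the values constructed below.

Fix $\ell$, and write $W_i=E^{(i)}_{\ell\ell}$ and $\omega=\omega_\ell$. Let $Z$ be a nonempty finite set of vectors available for $\ell$. Let $x$ be the current value of block $\ell$, fix $z^0\in Z$, and put

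$$\begin{aligned}X^{(0)}&=\{(1-\omega)x+\omega z^0\},\\ X^{(m+1)}&=\bigcup_S\Big((I-W_S)X^{(m)}+\sum_{i\in S}W_i\big((1-\omega)X^{(m)}+\omega Z\big)\Big).\end{aligned}$$

Starting now or at any later time, each element of $X^{(m)}$ can be made the current value of block $\ell$ in at most $(\alpha+2)^m$ steps.

For $m=0$, let all processors read $x$ and the past values that give $z^0$. For the induction step, consider an element

$$(I-W_S)x'+\sum_{i\in S}W_i\big((1-\omega)x^{(i)}+\omega z^{(i)}\big).$$

Produce the $x^{(i)}$ one after another, and then produce $x'$. If $S\ne\emptyset$, make one further step in which each $i\in S$ reads $x^{(i)}$ and the values that give $z^{(i)}$. By (3) and (17), this produces the required element.

Thus block $\ell$ can be made to take every value in $X^{(k)}$, in a number of steps bounded in terms of $|Z|$, $k$ and $\alpha$. Since $|1-\omega|=1-\eta_\ell$ and $\omega=\sigma_\ell\eta_\ell$, induction on $m$ and comparison with (5) give

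$$w_t(X^{(k)})\ge\sigma_\ell\,\Phi^\ell\big(w_t(Z)\big),\qquad0\le t\le T. \tag{21}$$

*Step 4: the schedule.* Begin with one synchronous step on all blocks. Let $\Gamma$ and $\Omega$ be the block diagonal matrices with blocks $\gamma_\ell I$ and $\omega_\ell I$. Then

$$x^1-x^0=-(I-\Gamma L)^{-1}\Omega(A-G)x^0.$$

The matrix on the right is nonsingular because $\mu<1$. So we can choose $x^0$ with

$$\xi_{\ell j}^\top(x_j^1-x_j^0)_{[T]}\ne0\qquad\text{for all }\ell,j. \tag{22}$$

Put $X_j^{-1}=\{x_j^0,x_j^1\}$. Let $Z_j^{-1}$ consist of the vector $z_j$ obtained from $\hat x=x^0$.

In round $\nu=0,1,2,\dots$ form the Minkowski sums

$$Z_\ell^\nu=\sum_jQ_{\ell j}\big(c'_{\ell j}Z_j^{\nu-1}+c_{\ell j}X_j^{\nu-1}\big). \tag{23}$$

By separation, $\mathcal E_\ell$ is the disjoint union of the singletons $\{j\}$ over the edges $(\ell,j)$ and of the sets $\mathcal E_j$ over the active edges $(\ell,j)$. The terms of (23) can therefore be realized independently. By induction, every element of $Z_\ell^\nu$ is available for $\ell$.

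If $T+1$ divides $\nu$, retain in $Z_\ell^\nu$ only one maximizer and one minimizer of $\zeta_\ell^\top z_{[0]}$. This preserves $w_0(Z_\ell^\nu)$, since every $z_{[0]}$ is a multiple of $\zeta_\ell$.

In every round, apply Step 3 to $Z_\ell^\nu$ for $\ell=1,\dots,N$ in turn. Let $X_\ell^\nu$ be the resulting set $X^{(k)}$.

The periodic reduction to at most two elements bounds the sizes of all these sets, and hence the lengths of the rounds. Read paths have at most $N$ edges, so all reads reach back at most $N$ rounds. Each round contains a step with $J_i(p)=\mathbb N$ for every $i$. Thus the delays and the gaps in (c) are bounded.

*Step 5: growth.* If $v_\ell>0$, some edge starts at $\ell$. By (20), (22) and (23), there is therefore an $r_0>0$ with $w_0(Z_\ell^0)\ge r_0\beta_\ell^0$ for all $\ell$.

Suppose that $T+1$ divides $\nu$ and that $w_0(Z_\ell^\nu)\ge r\beta_\ell^0$ for all $\ell$. By (18), (20), (21) and (23), induction on $t$ gives

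$$w_t(Z_\ell^{\nu+t})\ge r\beta_\ell^t,\qquad0\le t\le T.$$

One more round, together with (19), gives

$$w_0(Z_\ell^{\nu+T+1})(u)\ge r\,|\zeta_\ell^\top u|\sum_j\psi^T_{\ell j}(\xi_{\ell j})\ge2r\beta_\ell^0(u).$$

Hence, by (21),

$$w_0\big(X_\ell^{m(T+1)}\big)\ge2^mr_0\,\sigma_\ell\Phi^\ell\beta_\ell^0\qquad\text{for all }m.$$

If $v_\ell>0$, the seminorm $\Phi^\ell\beta_\ell^0$ is nonzero by (10). The sets $X_\ell^\nu$ consist of values of $x_\ell^p$, so the iterates are unbounded. ∎

## 6. The mixing constant and the special methods

For patterns $e,e'$ put

$$\operatorname{dist}(e,e')=\max_{i:\,e_i>0}|\ln(e_i/e_i')|$$

if their supports agree, and $\operatorname{dist}(e,e')=\infty$ otherwise. Let $\mathcal N(\Lambda,r)$ be the least number of parts in a partition of $\Lambda$ into sets of diameter at most $r$.

**Theorem 3.** *Let $m=|\Lambda|$, and let $\chi=\chi(\Lambda,\eta)$ be the Euclidean mixing constant.*

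*(a) We have $1\le\chi\le\sqrt m$, and $\chi=1$ only if $m=1$. If the patterns have pairwise disjoint supports, then $\chi=\sqrt m$. For every fixed $\Lambda$, $\chi\to\sqrt m$ as $\eta\to0$.*

*(b) If $\Lambda$ has diameter $r\le\sqrt\eta/3$, then $\chi^2\le(1-6r^2/\eta)^{-1}$.*

*(c) For all $0<\eta\le1$,*
$$\chi^2\le3\,\mathcal N(\Lambda,\sqrt\eta/3).$$
*For $\eta\le\frac12$ we also have $\chi^2\ge c_\alpha\,\mathcal N(\Lambda,\sqrt\eta/3)$, where $c_\alpha>0$ depends only on $\alpha$.*

**Proof.** We work in $\mathbb R^\Lambda$.

*Upper bounds.* For (b), put $V=(1-6r^2/\eta)^{-1}$ and $V'=V-\eta(V-1)$. By convexity, $(1-\eta)\sqrt V+\eta\le\sqrt{V'}$. By induction in (5), it suffices to prove

$$\sqrt V\,\|(I-W_S)u\|+\sqrt{V'}\sum_{i\in S}\|W_iu\|\le\sqrt V\qquad\text{for }\|u\|=1. \tag{24}$$

Fix $f\in\Lambda$, and write $e_S=\sum_{i\in S}e_i$. By the Cauchy–Schwarz inequality with weights $1-f_S$ and $f_i$, the square of the left side of (24) is at most

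$$\max_{e\in\Lambda}\Big\{V\frac{(1-e_S)^2}{1-f_S}+V'\sum_{i\in S}\frac{e_i^2}{f_i}\Big\}. \tag{25}$$

All patterns have the same support, so terms with zero denominator have zero numerator and are omitted.

Let $\varepsilon=\exp(r)-1$. Then $|e_i-f_i|\le\varepsilon f_i$, and so $|e_S-f_S|\le\varepsilon\min\{f_S,1-f_S\}$. Hence

$$\frac{(1-e_S)^2}{1-f_S}+\sum_{i\in S}\frac{e_i^2}{f_i}=1+\frac{(e_S-f_S)^2}{1-f_S}+\sum_{i\in S}\frac{(e_i-f_i)^2}{f_i}\le1+2\varepsilon^2f_S.$$

Also $\sum_{i\in S}e_i^2/f_i\ge\exp(-2r)f_S$ and $\eta(V-1)=6r^2V$. So (25) is at most

$$V+Vf_S\big(2\varepsilon^2-6r^2\exp(-2r)\big).$$

This is at most $V$, because $(\exp(r)-1)\exp(r)\le\sqrt3\,r$ for $0\le r\le\frac13$. Thus (b) holds.

Now partition $\Lambda$ into parts $\Lambda^{(j)}$, and split $u=\sum_ju^{(j)}$ accordingly. On vectors supported in one part, $h$ coincides with the function belonging to that part. So

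$$h(u)\le\sum_j\chi(\Lambda^{(j)},\eta)\|u^{(j)}\|,\qquad\text{and hence}\qquad\chi^2\le\sum_j\chi(\Lambda^{(j)},\eta)^2.$$

With (b), this gives the upper bound in (c).

*Lower bounds.* The inequalities $1\le\chi\le\sqrt m$ are in Lemma 1. For the all-ones vector $\mathbf 1$, (6) and (8) give

$$h(\mathbf 1)\ge\sum_i\|W_i\mathbf 1\|\ge\|\mathbf 1\|.$$

The last inequality is strict unless every $W_i$ is scalar, that is, unless $m=1$. If the supports are pairwise disjoint, the middle sum equals $m$, so $\chi=\sqrt m$.

For the remaining assertions put

$$F_{i,t}=W_i(I-W_i)^{t-1}\quad(t=1,2,\dots),\qquad F_{i,\infty}=\lim_{t\to\infty}(I-W_i)^t.$$

Iterating (8) with $S=\{i\}$ gives

$$h(u)\ge(1-\eta)\sum_{1\le t\le\infty}h(F_{i,t}u). \tag{26}$$

The $e$-th diagonal entry of $F_{i,t}$ is the probability that a geometric waiting time with success probability $e_i$ equals $t$.

Apply (26) $M$ times for each $i$, and then use (6). We obtain

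$$h(u)\ge(1-\eta)^{M\alpha}\sum_{\mathbf t}\max_{e\in\Lambda}|u_e|\Pr\nolimits_e(\mathbf t). \tag{27}$$

Here $\Pr_e$ is the law of an array $\mathbf t$ of independent waiting times, $M$ of them with parameter $e_i$ for each $i$.

Let $\bar t_i$ be the $i$-th sample mean, and let $0<\delta<1$. Let $\mathcal A_e$ be the event that $|e_i\bar t_i-1|\le\delta$ whenever $e_i>0$, and $\bar t_i=\infty$ whenever $e_i=0$. For $e_i>0$, the variable $e_i\bar t_i$ has mean $1$ and variance at most $1/M$ under $\Pr_e$. Chebyshev's inequality gives

$$\Pr\nolimits_e(\mathcal A_e)\ge1-\frac{\alpha}{M\delta^2}.$$

The events $\mathcal A_e$ and $\mathcal A_{e'}$ are disjoint if $\operatorname{dist}(e,e')>\ln\frac{1+\delta}{1-\delta}$. Suppose that $m'$ patterns are pairwise this far apart, and let $u$ be their normalized indicator vector. Then (27) yields

$$\chi\ge(1-\eta)^{M\alpha}\Big(1-\frac{\alpha}{M\delta^2}\Big)\sqrt{m'}. \tag{28}$$

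For small $\delta$ we may take $m'=m$. Letting $\eta\to0$ and then $M\to\infty$ completes (a).

For (c), take a maximal set of patterns with pairwise distances greater than $\sqrt\eta/6$. Its size $m'$ is at least $\mathcal N(\Lambda,\sqrt\eta/3)$. Put $\delta=\sqrt\eta/13$ and $M=\lceil338\alpha/\eta\rceil$. Then

$$\ln\frac{1+\delta}{1-\delta}\le\frac{2\delta}{1-\delta}\le\frac{\sqrt\eta}{6},\qquad\frac{\alpha}{M\delta^2}\le\frac12.$$

Since $1-\eta\ge4^{-\eta}$ for $\eta\le\frac12$, (28) gives $\chi\ge\frac12\,4^{-339\alpha^2}\sqrt{m'}$. ∎

The factor $\sqrt m$ is what the classical maximum norm argument [11, 13] gives after a block is subdivided by patterns. Parts (b) and (c) give bounds that do not grow with $m$ when the weights lie in a fixed set of finite diameter.

The constant can also be evaluated exactly for a standard overlap. Let two processors share a block and average on their overlap, so that

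$$\Lambda=\{(1,0),(\tfrac12,\tfrac12),(0,1)\},$$

and let $\eta=1$. Since $h_k\le\|\cdot\|_1$, recursion (5) bounds $h(u)$ by the larger of

$$\sqrt{u_1^2+u_2^2/4}+|u_2|/2+|u_3|$$

and the same expression with $u_1$ and $u_3$ exchanged. Repeated use of (8) with $S=\{1\}$, or with $S=\{2\}$, shows that this bound is attained. Put $a^2=u_1^2+u_2^2/4$. Maximizing $a+|u_2|/2+|u_3|$ subject to $a^2+\frac34u_2^2+u_3^2=1$ gives

$$\chi(\Lambda,1)=\sqrt{7/3}. \tag{29}$$

The maximum occurs at $a=|u_3|=\frac32|u_2|$, which is feasible.

We finish with the methods that use one parameter pair for all blocks.

**Theorem 4.** *Let all blocks use Euclidean norms and the same pair $(\gamma,\omega)$, with $\gamma\in\mathbb R$ and $0<\omega<2$. Fix a finite pattern set $\Lambda$, and put*

$$\eta=1-|1-\omega|,\qquad\kappa=\frac\omega\eta\,\chi(\Lambda,\eta),\qquad\mu^*=\frac1{\max\{\kappa,\ |\gamma|+|1-\gamma|\kappa\}}.$$

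*If (H) holds with $\mu<\mu^*$ and $\Lambda_\ell\subset\Lambda$ for all $\ell$, then all three forms converge for every initial vector, schedule and choice of inner step numbers. For each $\mu\in(\mu^*,1)$ there is a system satisfying (H) with this $\mu$, with $G=0$ and all $\Lambda_\ell=\Lambda$, on which each form diverges for some initial vector and some schedule with bounded delays. In particular:*

*(a) for the Gauss–Seidel method, $\mu^*=1/\chi(\Lambda,1)$;*

*(b) for the SOR method, and more generally for $0\le\gamma\le\max\{1,\omega\}$,*
$$\mu^*=\frac{\min\{1,\ 2/\omega-1\}}{\chi(\Lambda,\eta)};$$

*(c) for the AOR method with $|\Lambda|=1$, and with $\bar\omega=\max\{1,\omega\}$,*
$$\mu^*=\frac{2-\bar\omega}{\max\{\bar\omega,\ |2\gamma-\bar\omega|\}}.$$

**Proof.** The constant $\chi(\Lambda,\eta)$ is monotone in $\Lambda$, and $\phi$ is monotone in $\kappa$. So $\widehat{\mathcal H}=\mathcal H\le\phi(\gamma,\kappa)(R+P)$, and Theorem 1 gives convergence.

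For divergence, take $\Lambda_\ell=\Lambda$ and $P=0$. Let the only nonzero entries of $R$ be $R_{1N}=\mu$ and $R_{\ell,\ell-1}=\mu$ for $2\le\ell\le N$. Then $\rho(R)=\mu$, while

$$\rho(\mathcal H)=\mu\big(\kappa\,\phi(\gamma,\kappa)^{N-1}\big)^{1/N}>1$$

for large $N$. Apply Theorem 2. Formulas (a)–(c) follow by evaluating $\phi$. ∎

Sufficient regions of the kind in (c) are familiar from the synchronous theory; compare [8, 9]. The contribution of (c) is that the region is sharp for the present methods.

Two consequences concern the weights. First, by Theorems 3(a) and 4(a), the Gauss–Seidel threshold equals $1$ only when $|\Lambda|=1$. So for Euclidean norms the first condition in (2) cannot simply be deleted. For the overlap weights in (29), the threshold is exactly $\sqrt{3/7}$.

Second, let two processors use the patterns $(t,1-t)$, where $t$ runs through $m\ge2$ equally spaced values from $\frac14$ to $\frac34$. The distance between two such patterns lies between $|t-t'|$ and $4|t-t'|$. By Theorem 3(c), the Gauss–Seidel threshold is bounded below by a positive constant independent of $m$. For SOR with $0<\omega\le\frac12$, the same theorem gives

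$$\mu^*\asymp\max\{m^{-1/2},\ \omega^{1/4}\},$$

with absolute implied constants. For large $m$ and small $\omega$, choose $\mu$ between the two thresholds. Theorem 4 then provides a block H-matrix on which the Gauss–Seidel method converges under every schedule, while the under-relaxed method with the same splittings and weights diverges under a schedule with bounded delays.
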